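\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\bR{{\mathbf R}}
\def\bS{{\mathbf S}}
\def\bE{{\mathbf E}}
\def\cD{{\cal D}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cT{{\cal T}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\DeclareMathOperator{\Tr}{Tr}
\def\Prob{{\mathrm{Prob}}}
\def\qed{\hfill$\Box$\par}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1$^o$.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Majorizing quadratic forms in regular norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\|\cdot\|$ be a norm on $\bR^n$ with type 2 constant $T$, and let $J$ be a symmetric matrix accessible only through matrix-vector multiplications. We show that polylogarithmically many randomized multiplications suffice to build a matrix $R$ with $-R\preceq J\preceq R$ whose quadratic form on the unit ball is at most $9T^2$ times the maximum of $|x^TJx|$. For {\sl every} norm, this factor is the best possible with such a budget, up to a power of $\ln n$. For regular norms the construction is explicit. As a result, convex quadratic minimization over the unit ball of a regular norm, and in particular over any ellitope or spectratope, admits the nearly dimension-independent rate $O(1/N^2)$, and bilinear saddle point problems on such balls admit the rate $O(1/N)$. Randomization is essential: on some ellitopes, every deterministic least squares method has worst-case error of order at least $1/(N\ln N)$.
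\end{abstract}

\section{Introduction}
This paper deals with {\sl Euclidean majorants} of a quadratic form which is known only through matrix-vector multiplications. Given a norm $\|\cdot\|$ on $\bR^n$ and a symmetric matrix $J$, put
\[
\nu(J)=\max\{|x^TJx|:\ \|x\|\le1\}.
\]
We call $R$ a majorant of $J$ if $-R\preceq J\preceq R$. Then $\nu(R)\ge\nu(J)$, and the majorant is good when the ratio $\nu(R)/\nu(J)$ is moderate.

Good majorants are needed in two areas. One is bounding quadratic forms and operator norms. For the box, good majorants are supplied by Grothendieck's inequality. For intersections of ellipsoids, and more generally for ellitopes and spectratopes, they are supplied by semidefinite relaxation \cite{NRT,JN20,JKN}. For a norm with type 2 constant $T$, the Kwapie\'n--Maurey factorization theorem \cite[Chapter 3]{Pis86} yields the ratio $O(T^2)$; the computational side of this fact is studied in \cite{BLN}. In all these results the matrix is available in full.

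The other area is large-scale convex optimization. Juditsky and Nemirovski \cite{JN08,JN22} introduced {\sl regular} norms, developed their calculus, and proved that ellitopic and spectratopic norms are regular with logarithmic parameters. Regularity provides a good proximal setup for the ball of the {\sl conjugate} norm. The ball of the regular norm itself may have no such setup. Already on a box, $N$ steps of smooth convex minimization yield accuracy about $1/N$ instead of the Euclidean $1/N^2$ \cite{GN}. When the objective is quadratic, a good majorant of its Hessian is a proximal setup fitted to the instance, and it restores the Euclidean rate. However, reading the Hessian takes $n$ multiplications, which is the very expense a first order method is meant to avoid.

Our goal is to find out {\sl for which norms a good majorant can be obtained from a few multiplications}. The answer is as follows.
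\begin{enumerate}
\item For every norm, $O(\ln^4n)$ randomized multiplications give the ratio $9T^2$, while with $N$ multiplications the ratio cannot be of smaller order than $T^2/(N\ln^2n)$. Thus a polylogarithmic ratio is attainable at polylogarithmic cost if and only if the type 2 constant is polylogarithmic.
\item For regular norms there is an explicit procedure using $O(\ln^3n)$ multiplications. Once it has been run, quadratic and bilinear problems on the unit ball are solved at the Euclidean rates.
\item There are ellitopes on which this speed-up is impossible without randomization.
\end{enumerate}

The closest earlier results concern majorants of a prescribed structure. Diagonal majorants are computed by eigenvalue minimization in \cite{Tropp}. For the box, where a good majorant can be taken diagonal, the deterministic adaptive methods of \cite{ENV} attain the Euclidean rates up to a logarithm. In \cite{JLMSST}, matrix-vector access is used to recover a two-sided spectral approximation of a positive semidefinite matrix from the cone spanned by a given dictionary. Here there is no dictionary, and a majorant need not resemble $J$. The results of \cite{Sherman,JT,KOS} on games in which one domain is a simplex or a spectraplex concern pairs of domains not covered below.

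Several of our tools are borrowed. Matrix multiplicative weights with Gaussian sampling are used as in \cite{AK}, and schemes which improve a spectral bound by a constant factor per phase appear in \cite{DHL,JLMSST}. The lower bounds use Gaussian conditioning in the manner of \cite{BHSW} and a resisting oracle in the manner of \cite{Nem92}. The main new step is Lemma \ref{local}. It converts very few samples of a Gaussian vector, far too few to estimate its covariance matrix, into a quadratic form which is small on the unit ball and has a large expected value on a fresh sample.

Section \ref{main} contains the definitions and the main results. Section \ref{elli} specializes them to ellitopes and spectratopes and states the separation between deterministic and randomized methods. The proofs are in the appendix.

\section{Problem statement and main results}\label{main}
\subsection{Norms and procedures}
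Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $\bS^n$ is the space of symmetric $n\times n$ matrices, and $\|\cdot\|_{2,2}$ is the spectral norm. We write $O(1)$ for positive absolute constants and $\xi_\Sigma$ for a random vector with distribution $\cN(0,\Sigma)$.

As in \cite{JN08,JN22}, a norm $\mathfrak n$ is {\em $\varkappa$-smooth} if $\Phi=\mathfrak n^2$ is continuously differentiable and
\[
\Phi(x+h)\le\Phi(x)+h^T\nabla\Phi(x)+\varkappa\Phi(h)\quad\forall x,h.
\]
A norm $\|\cdot\|$ is {\em $(\varkappa,\varsigma)$-regular} if $\varsigma^{-1}\mathfrak n\le\|\cdot\|\le\varsigma\mathfrak n$ for some $\varkappa$-smooth norm $\mathfrak n$. The (Gaussian) {\em type 2 constant} of $\|\cdot\|$ is the smallest $T$ such that
\[
\bE\Big\|\sum_i\xi_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2
\]
for all finite collections of vectors $x_i$, where the $\xi_i$ are independent $\cN(0,1)$. A $(\varkappa,\varsigma)$-regular norm has $T^2\le\varkappa\varsigma^4$. There is no dimension-independent converse \cite{James}.

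The procedures we consider know the norm and work in exact real arithmetic. They learn about $J$ only by computing $Jx$ at vectors $x$, each chosen in the light of the previous answers. Their cost is the number of these multiplications. We say that a randomized procedure {\em majorizes within factor $\Gamma$ with reliability $1-\delta$} if, for every $J\in\bS^n$, it returns $R\succeq0$ and $\bar x$ with $\|\bar x\|\le1$ such that, with probability at least $1-\delta$,
\begin{equation}\label{goal}
-R\preceq J\preceq R\quad\hbox{and}\quad\nu(R)\le\Gamma\,|\bar x^TJ\bar x|.
\end{equation}
No a priori bound on $J$ is assumed. Since $|\bar x^TJ\bar x|\le\nu(J)\le\nu(R)$, relation (\ref{goal}) says both that $\nu(R)\le\Gamma\nu(J)$ and that $\bar x$ maximizes $|x^TJx|$ over the unit ball within factor $\Gamma$.

\subsection{Main results}
Let $0<\delta\le1/2$. We start with regular norms.
\begin{theorem}\label{thereg}
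For a $(\varkappa,\varsigma)$-regular norm on $\bR^n$, the procedure of Section \ref{proofup} majorizes within factor $9\varkappa\varsigma^4$ with reliability $1-\delta$, at the cost of $O(1)\ln^3(n/\delta)$ multiplications.
\end{theorem}
At the price of one more logarithm, regularity can be replaced by type 2, and this is as far as one can go.
\begin{theorem}\label{thetype}
Let $\|\cdot\|$ be an arbitrary norm on $\bR^n$, and let $T$ be its type 2 constant.
\begin{enumerate}
\item[\rm(i)] There is a procedure which majorizes within factor $9T^2$ with reliability $1-\delta$, at the cost of $O(1)\ln^4(n/\delta)$ multiplications.
\item[\rm(ii)] Suppose that a randomized procedure uses at most $N\ge1$ multiplications and, for every $J\succeq0$ with $\nu(J)\le1$, returns with probability at least $1/2$ a matrix $R\succeq J$ with $\nu(R)\le\Gamma$. Then, with an absolute constant $c>0$,
\[
\Gamma\ge\frac{c\,T^2}{N\ln^2n}.
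\]
\end{enumerate}
\end{theorem}
The consequences for optimization are as follows. In the next statement, either all norms are $(\varkappa,\varsigma)$-regular, $\gamma=\varkappa\varsigma^4$ and $p=3$, or all norms have type 2 constants at most $T$, $\gamma=T^2$ and $p=4$. The sets $\cX,\cY$ are nonempty convex compact subsets of the unit balls of norms $\|\cdot\|,\|\cdot\|'$. The functions $f,h$ are known, convex and continuous on these sets, and $n$ is the total number of variables.
\begin{corollary}\label{coropt}
For each of the problems below there is a randomized method which first spends $O(1)\ln^p(n/\delta)$ multiplications and then $O(1)$ multiplications per step. With probability at least $1-\delta$, it ensures the following for all $N\ge1$.
\begin{enumerate}
\item[\rm(i)] For the problem $\min_{x\in\cX}\{\frac12x^TQx+f(x)\}$, with $Q\succeq0$ accessed by multiplications, the error in the objective after $N$ steps is at most $72\gamma\,\nu(Q)/N^2$.
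\item[\rm(ii)] For the problem $\min_{x\in\cX}\max_{y\in\cY}\{y^TAx+f(x)-h(y)\}$, with $A$ and $A^T$ accessed by multiplications, the duality gap after $N$ steps is at most $72\gamma\|A\|/N$, where $\|A\|=\max\{y^TAx:\|x\|\le1,\|y\|'\le1\}$.
\end{enumerate}
\end{corollary}

\paragraph{Remark:} The idea behind Theorem \ref{thereg} is easy to see when $J\succeq0$. Let $\Phi=\|\cdot\|^2$ be twice differentiable at a maximizer $x_*$ of $x^TJx$ on the unit sphere. The nonnegative function $\nu(J)\Phi(x)-x^TJx$ vanishes at $x_*$, so that $J\preceq\frac12\nu(J)\nabla^2\Phi(x_*)$. For a $\varkappa$-smooth norm, this is a majorant with ratio at most $\varkappa$. We cannot find $x_*$, and we use instead the Hessians of Moreau envelopes of $\Phi$ at $O(\ln^2(n/\delta))$ random points.

Apart from an initial ellipsoidal rounding of the ball and linear algebra, computing these envelopes and their Hessians is all that the procedure does. By contrast, the procedure of Theorem \ref{thetype}(i) optimizes over the set $\{D\succeq0:\nu(D)\le1\}$, which can be computationally hard. The steps in Corollary \ref{coropt} are proximal steps in the Euclidean structure given by the majorant. Finally, Theorem \ref{thetype}(ii) is a statement about majorants. It does not exclude fast rates obtained by other means, as on the $\ell_1$ ball.

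\section{Illustration: least squares on ellitopes and spectratopes}\label{elli}
\paragraph{Ellitopes and spectratopes.} Let $\cT\subset\bR^K_+$ be a convex compact set which contains a positive vector and, along with a vector $t$, contains all $t'$ with $0\le t'\le t$. A {\em basic ellitope} and a {\em basic spectratope} \cite{JN20} are bounded sets of the respective forms
\[
\{x:\exists t\in\cT:\ x^TW_kx\le t_k,\ k\le K\},\qquad
\{x:\exists t\in\cT:\ S_k^2[x]\preceq t_kI_{d_k},\ k\le K\}.
\]
Here $W_k\succeq0$, and the $S_k[\cdot]$ are linear mappings into $\bS^{d_k}$. Ellitopes and spectratopes are linear images of the basic ones.

By \cite[Theorem 3.1]{JN22}, a full-dimensional ellitope or spectratope is the unit ball of a $(\varkappa,O(1))$-regular norm, where
\[
\varkappa=O(1)\ln(K+1),\quad\hbox{respectively,}\quad\varkappa=O(1)\big[\ln(K+1)+\max_k\ln d_k\big],
\]
and the proof exhibits the smooth norm. Hence Theorem \ref{thereg} and Corollary \ref{coropt} apply to all these sets with logarithmic $\gamma$, whatever $\cT$ is. In particular, the logarithmic tightness guaranteed for semidefinite relaxation of $\max|x^TJx|$ is attained with $O(\ln^3(n/\delta))$ multiplications.

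\paragraph{The role of randomization.} Consider the least squares problem
\begin{equation}\label{LS}
\min_{x\in\cX}|Ax-b|^2,\qquad\hbox{where}\quad\max_{x\in\cX}|Ax|\le1.
\end{equation}
An $N$-query method knows $\cX$ and $b$. It submits, one after another, $N$ arbitrary pairs $(x,y)$, receives the pairs $(Ax,A^Ty)$, and returns a point of $\cX$. Its error is the excess of the objective at this point over the optimal value. The conditional gradient method has error $O(1/N)$ on any convex compact set.
\begin{theorem}\label{thesep}
There are absolute constants $c,C>0$ with the following property. For every $N\ge C$ there are a basic ellitope $\cX\subset\bR^n$, with $n\le K\le N^C$, and a vector $b\in\bR^{2N+3}$ such that
\begin{enumerate}
\item[\rm(i)] every deterministic $N$-query method has error at least $c/(N\ln N)$ on some problem {\rm(\ref{LS})};
\item[\rm(ii)] some randomized $N$-query method has, on every problem {\rm(\ref{LS})}, error at most $C\ln N/N^2$ with probability at least $1-1/N$.
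\end{enumerate}
\end{theorem}
The set $\cT$ in this example is explicit, but it is described as the hull of exponentially many points.

\appendix
\section{Appendix}
\subsection{Proof of Theorems \ref{thereg} and \ref{thetype}(i)}\label{proofup}
\subsubsection{Preliminary step}
It suffices to prove Theorem \ref{thereg} for $\varsigma=1$. Indeed, run the procedure for the smooth norm $\mathfrak n$ and divide the resulting vector $\bar x$ by $\varsigma$. Returning to the original norm increases $\nu(R)$ by a factor of at most $\varsigma^2$, while $|\bar x^TJ\bar x|$ is divided by $\varsigma^2$. We therefore treat two cases in parallel:
\begin{itemize}
\item the {\sl smooth case}, where the norm is $\varkappa$-smooth, $\gamma=\varkappa$ and $m=1$;
\item the {\sl general case}, where $\gamma=T^2$ and $m=O(1)\ln n$ is specified below.
\end{itemize}

Given $L>0$, consider the Moreau envelope
\[
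g(a)=\min_x\left\{9|a-x|^2+L\|x\|^2\right\},
\]
and let $x(a)$ be the unique minimizer. The function $g$ is convex and homogeneous of degree 2, $x(\cdot)$ is homogeneous of degree 1, and $0\le g(a)\le9|a|^2$. The gradient $\nabla g(a)=18(a-x(a))$ is Lipschitz continuous with constant 18, and so is differentiable almost everywhere. Put $H(a)=\frac12\nabla^2g(a)$ where this derivative exists and $H(a)=0$ elsewhere. Then $0\preceq H(a)\preceq9I$ and $H(sa)=H(a)$ for $s>0$. We write
\[
\bar g(\Sigma)=\bE g(\xi_\Sigma),\qquad\cD=\{D\in\bS^n:\ 0\preceq D\preceq9I,\ \nu(D)\le\gamma L\}.
\]
The set $\cD$ is convex and compact.

\subsubsection{From samples to a quadratic form}
\begin{lemma}\label{local}
There is a randomized rule which converts $m$ independent samples from $\cN(0,\Sigma)$, with $\Sigma\succ0$ unknown, into a matrix $D\in\cD$ such that
\[
\bE\Tr(\rho D)\ge\bar g(\rho)-\tfrac1{16},\qquad\hbox{where }\rho=\Sigma/\Tr\Sigma.
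\]
\end{lemma}
{\bf Proof.}
\step1 {\sl The smooth case.} Let $\Phi=\|\cdot\|^2$ and $x=x(a)$. By the optimality condition, $L\nabla\Phi(x)=\nabla g(a)$. Hence
\[
g(a+h)\le9|a-x|^2+L\Phi(x+h)\le g(a)+h^T\nabla g(a)+\varkappa L\|h\|^2.
\]
It follows that $h^TH(a)h\le\varkappa L\|h\|^2$, that is, $H(a)\in\cD$ for all $a$. Given a sample $a$, we return $D=H(a)$, which has the same distribution as $H(\xi_\rho)$. Differentiating the identity $\bar g(s\rho)=s\bar g(\rho)$ at $s=1$ by Lemma \ref{heat}, we get $\bE\Tr(\rho D)=\bar g(\rho)$.

\step2 {\sl The general case, known covariance.} We claim that
\begin{equation}\label{known}
\max_{D\in\cD}\Tr(CD)\ge\bar g(C)\quad\forall C\succeq0.
\end{equation}
Let $\cP=\{P\succeq0:\nu(P)\le T^2L\}$. For $P\in\cP$, the matrix $D_P=9P(9I+P)^{-1}$ satisfies $0\preceq D_P\preceq9I$ and $D_P\preceq P$, so that $D_P\in\cD$. Moreover,
\[
a^TD_Pa=\min_x\{9|a-x|^2+x^TPx\},
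\]
and the minimizer is linear in $a$. Let $\xi=\xi_C$, and let $B$ run through the $n\times n$ matrices. Then
\begin{align*}
\max_{P\in\cP}\Tr(CD_P)&=\max_{P\in\cP}\inf_B\left\{9\bE|\xi-B\xi|^2+\Tr(PBCB^T)\right\}\\
&=\inf_B\Big\{9\bE|\xi-B\xi|^2+\max_{P\in\cP}\Tr(PBCB^T)\Big\}\\
&\ge\inf_B\bE\left\{9|\xi-B\xi|^2+L\|B\xi\|^2\right\}\ \ge\ \bar g(C).
\end{align*}
The second equality is the minimax theorem: the expression is convex in $B$ and affine in $P$, and $\cP$ is convex and compact. The first inequality is Lemma \ref{dual}. This proves (\ref{known}). Let $D(C)$ be the maximizer in (\ref{known}) of least Frobenius norm.

\step3 {\sl The general case, unknown covariance.} Let $\epsilon=1/576$. Denote by $\tau$ the average of $|a|^2$ over the first $m_0$ samples, and put $s=\Tr\Sigma/\tau$. The variable $1/s$ has mean 1 and variance at most $2/m_0$. Hence, for an absolute constant $m_0$, we have $\Prob\{|s-1|>\epsilon\}\le\epsilon$. Divide the remaining $m_1=O(1)\ln n$ samples by $\sqrt\tau$. Given $\tau$, the resulting vectors $a_1,\dots,a_{m_1}$ are independent $\cN(0,s\rho)$.

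For $j=1,\dots,m_1$, let $C_j$ be the matrix which Lemma \ref{mmw} associates with the matrices $F_1,\dots,F_{j-1}$ already built. Independently draw $u_j$ uniform on $[0,1]$ and $\zeta_j\sim\cN(0,C_j)$, and set
\[
D_j=D(C_j),\qquad H_j=H\big(\sqrt{u_j}\,a_j+\sqrt{1-u_j}\,\zeta_j\big),\qquad F_j=H_j-D_j.
\]
Note that $\|F_j\|_{2,2}\le9$. We return $D=m_1^{-1}\sum_jD_j\in\cD$.

Let $\bE_j$ be the expectation conditional on $\tau$ and on the steps preceding step $j$. Integrating the formula of Lemma \ref{heat} along the segment from $C_j$ to $s\rho$, we obtain
\[
\bE_j\Tr\big(H_j(s\rho-C_j)\big)=s\bar g(\rho)-\bar g(C_j).
\]
Both $\bar g(\rho)$ and $\Tr(H_j\rho)$ belong to $[0,9]$, whence
\[
\bar g(C_j)\ge\bar g(\rho)-9|s-1|-\bE_j\Tr\big(H_j(\rho-C_j)\big).
\]
Together with (\ref{known}), this gives
\[
\Tr(\rho D_j)\ge\bar g(C_j)+\Tr\big((\rho-C_j)D_j\big)\ge\bar g(\rho)-9|s-1|-\bE_j\Tr\big((\rho-C_j)F_j\big).
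\]
Since $\rho\succeq0$ has unit trace, Lemma \ref{mmw} implies $\sum_j\Tr((\rho-C_j)F_j)\le m_1/32$. Therefore
\[
\bE\{\Tr(\rho D)\mid\tau\}\ge\bar g(\rho)-9|s-1|-\tfrac1{32}.
\]
When $|s-1|>\epsilon$, we use instead $\Tr(\rho D)\ge0\ge\bar g(\rho)-9$. Altogether, $\bE\Tr(\rho D)\ge\bar g(\rho)-18\epsilon-\frac1{32}=\bar g(\rho)-\frac1{16}$. \qed

\subsubsection{Halving a majorant}
\begin{lemma}\label{half}
Let $L>0$ and $0<\delta'\le1/2$. There is a randomized routine which uses $O(1)m\ln^2(n/\delta')$ multiplications by $J$ and returns either a vector $x$ with $x^TJx>L\|x\|^2$, or a matrix $D\in\cD$. If $\|J\|_{2,2}\le1$, then the probability that it returns a matrix violating the inequality $J\preceq\frac12I+D$ is at most $\delta'$.
\end{lemma}
{\bf Proof.}
\step1 {\sl The routine.} Let $\alpha$ be the constant of Lemma \ref{mmw}, and let $M=\lceil O(1)\ln(n/\delta')\rceil$ with a large enough constant. Let $\pi$ be a Taylor polynomial of $e^z$ at zero such that
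\begin{equation}\label{taylor}
|\pi(z)e^{-z}-1|\le10^{-3}\quad\hbox{when }|z|\le5\alpha M.
\end{equation}
For degree $d$, the left hand side is at most $e^{10\alpha M}(5\alpha M)^{d+1}/(d+1)!$, so that $d=O(1)M$ suffices.

At round $t=1,\dots,M$, having built $D_1,\dots,D_{t-1}$, put
\[
S_{t-1}=\sum_{i<t}(J-D_i),\qquad\Sigma_t=\pi^2(\alpha S_{t-1}/2).
\]
These matrices are not formed. A sample from $\cN(0,\Sigma_t)$ is obtained as $\pi(\alpha S_{t-1}/2)\xi_I$, at the cost of $d$ multiplications by $J$. We draw $m+1$ independent samples. The first $m$ are converted into $D_t$ by Lemma \ref{local}; if a degenerate sample makes that rule undefined, we take $D_t=0$. For the last sample $a_t$ we compute $x_t=x(a_t)$, and we set $\chi_t=1$ if $x_t^TJx_t>L\|x_t\|^2$ and $\chi_t=0$ otherwise.

After $M$ rounds, we return a vector $x_t$ with $\chi_t=1$ if there is one, and $D=M^{-1}\sum_tD_t$ otherwise. The cost is as claimed. From now on, $\|J\|_{2,2}\le1$.

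\step2 We have $\|J-D_t\|_{2,2}\le10$, so that the spectrum of $\alpha S_{t-1}/2$ lies in the range covered by (\ref{taylor}). In particular, $\Sigma_t\succ0$. Put
\[
\rho_t=\Sigma_t/\Tr\Sigma_t,\qquad C_t=e^{\alpha S_{t-1}}/\Tr e^{\alpha S_{t-1}}.
\]
These matrices have a common eigenbasis, and by (\ref{taylor}) the ratios of the corresponding eigenvalues differ from 1 by less than $1/160$. Consequently,
\begin{equation}\label{close}
\big|\Tr\big((\rho_t-C_t)(J-D_t)\big)\big|\le\tfrac1{16}.
\end{equation}

\step3 For any $a$, with $x=x(a)$ and $h=a-x$, we have
\[
a^TJa=x^TJx+2a^TJh-h^TJh\le x^TJx+\tfrac18|a|^2+9|h|^2.
\]
Thus $a^TJa-g(a)\le\frac18|a|^2$ unless $x^TJx>L\|x\|^2$, and in all cases $a^TJa-g(a)\le|a|^2$. The exceptional set of vectors $a$ is a cone. Therefore its probability under $\cN(0,\rho_t)$ equals $p_t$, the probability that $\chi_t=1$ conditional on the preceding rounds. Since $\bE|\xi_{\rho_t}|^4\le3$, the Cauchy inequality gives
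\[
\Tr(\rho_tJ)-\bar g(\rho_t)\le\tfrac18+\sqrt{3p_t}\le\tfrac18+\tfrac1{16}+12p_t.
\]
Combining this with Lemma \ref{local}, we see that the variables
\[
Z_t=\Tr\big(\rho_t(J-D_t)\big)-12\chi_t
\]
have conditional expectations at most $1/4$. Also, $|Z_t|\le22$. By the Azuma--Hoeffding inequality, $M^{-1}\sum_tZ_t\le3/8$ with probability at least $1-\delta'$.

Suppose this event occurs and the routine returns a matrix. Then all $\chi_t$ vanish, and Lemma \ref{mmw} together with (\ref{close}) yields
\[
\lambda_{\max}(J-D)=M^{-1}\lambda_{\max}(S_M)\le\tfrac38+\tfrac1{16}+\tfrac1{32}<\tfrac12.
\]
\qed

\subsubsection{The procedure}
\step1 {\sl Initialization.} By John's theorem we may choose coordinates in which $\|x\|\le|x|\le\sqrt n\|x\|$. Draw $u$ uniformly from the Euclidean unit sphere, and put $\sigma=|Ju|$. If $\sigma=0$, return $R=0$ and $\bar x=0$; unless $J=0$, this has probability zero. Otherwise, let $v=Ju/\sigma$ and $x_\pm=u\pm v$. Since
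\[
x_+^TJx_+-x_-^TJx_-=4\sigma=\sigma(|x_+|^2+|x_-|^2),
\]
normalizing one of $x_\pm$ gives a vector $\bar x$ with $\|\bar x\|=1$ and $|\bar x^TJ\bar x|\ge\sigma$. We start from this vector and from $R_0=(2\sqrt n\,\sigma/\delta)I$.

For a Euclidean unit vector $e$ and $t>0$ one has $\Prob\{|e^Tu|\le t\}\le t\sqrt n$. Take for $e$ an eigenvector of $J$ whose eigenvalue has the largest magnitude. We see that $R_0$ is a majorant of $J$ with probability at least $1-\delta/2$. In this case
\begin{equation}\label{init}
\nu(J)\le\nu(R_0)\le2^k\sigma,\qquad\hbox{where }k=\lceil\log_2(2n^{3/2}/\delta)\rceil.
\end{equation}

\step2 {\sl Phases.} We perform $2k$ phases. At the beginning of a phase we have $R\succ0$ and $\bar x$, and we set $L=2|\bar x^TJ\bar x|$. Pass to coordinates in which $R$ becomes the unit matrix. This changes neither $\gamma$, nor the value of $\nu$ on a quadratic form, nor the cost of a multiplication. In these coordinates, run the routine of Lemma \ref{half}, with $\delta'=\delta/(8k)$, for $J$ and for $-J$. Then return to the original coordinates and update as follows.
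\begin{itemize}
\item[(a)] If one of the runs returns a vector $x$, replace $\bar x$ with $x/\|x\|$ and keep $R$.
\item[(b)] If the runs return matrices $D_+$ and $D_-$, replace $R$ with $\frac12R+D_++D_-$ and keep $\bar x$.
\end{itemize}
The output is the pair $R,\bar x$ obtained after the last phase.

\step3 By Lemma \ref{half} and the union bound, with probability at least $1-\delta/2-4k\delta'=1-\delta$ all the successive matrices $R$, including $R_0$, are majorants of $J$. Assume this is so, and let $\mu\ge\sigma$ be the final value of $|\bar x^TJ\bar x|$.

A phase of type (a) more than doubles $|\bar x^TJ\bar x|$. By (\ref{init}) there are at most $k$ such phases, and so at least $k$ phases of type (b). Each of the latter replaces $\nu(R)$ with a quantity at most $\frac12\nu(R)+4\gamma\mu$. Hence the final matrix satisfies
\[
\nu(R)\le2^{-k}\nu(R_0)+8\gamma\mu\le9\gamma\mu,
\]
as required in (\ref{goal}). The total cost is $O(1)km\ln^2(n/\delta')\le O(1)m\ln^3(n/\delta)$. \qed

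\subsection{Proof of Theorem \ref{thetype}(ii)}
We use Pisier's bound on the $K$-convexity constant \cite[Theorem 2.5]{Pis89}, in the following form. There is $\Lambda=O(1)\ln n$ such that, for every norm $\|\cdot\|_*$ on $\bR^n$, every $r$, a standard Gaussian vector $\xi\in\bR^r$ and every square integrable mapping $\phi:\bR^r\to\bR^n$, the matrix $V=\bE\{\phi(\xi)\xi^T\}$ satisfies
\[
\bE\|V\xi\|_*^2\le\Lambda^2\,\bE\|\phi(\xi)\|_*^2.
\]
Below, $\|\cdot\|_*$ is the norm conjugate to $\|\cdot\|$. Since $\Gamma\ge1$, we may assume that $T>4\Lambda\sqrt N$.

\step1 Choose $U=[x_1,\dots,x_r]$ with $\sum_i\|x_i\|^2=1$ and $\bE\|U\xi\|^2\ge T^2/4$. Note that $\|Uz\|\le|z|$ for all $z$. By duality there is $\phi$ with $\bE\|\phi(\xi)\|_*^2=1$ and $\bE\{\phi^T(\xi)U\xi\}\ge T/2$. For the associated matrix $V$ we have
\[
\bE\|V\xi\|_*^2\le\Lambda^2,\qquad\Tr(U^TV)\ge T/2.
\]
If $\Pi$ is an orthogonal projector in $\bR^r$ whose kernel has dimension at most $N$, then
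\[
|\Tr(U^TV(I-\Pi))|=|\bE\{(V\xi)^TU(I-\Pi)\xi\}|\le\Lambda\sqrt N,
\]
and therefore
\begin{equation}\label{trace}
\Tr(U^TV\Pi)\ge T/4.
\end{equation}

\step2 Let $Z$ be an $r\times(N+1)$ matrix with independent $\cN(0,1)$ entries and columns $z_j$. Put
\[
\beta=4(N+1)\Lambda^2,\qquad J=\beta^{-1}VZZ^TV^T.
\]
We have $\nu(J)\le\beta^{-1}\sum_j\|Vz_j\|_*^2$, so that $\nu(J)\le1$ with probability at least $3/4$. Thus the procedure succeeds on this random input with probability at least $3/8$. Fixing its internal randomness, we get a deterministic procedure with success probability at least $3/8$.

When its $i$-th query is $y_i$, put $v_i=V^Ty_i$ and reveal first $b_i=Z^Tv_i$ and then $Zb_i$. These data determine $Jy_i$. Let $\Pi$ and $\Pi'$ be the projectors onto the orthogonal complements of $\{v_1,\dots,v_N\}$ and $\{b_1,\dots,b_N\}$. The revealed data are values of linear forms of $Z$, each form being determined by the values revealed before it. Hence, conditionally on these data, the component of $Z$ orthogonal to all the forms is still standard Gaussian. This component is $\Pi Z\Pi'$.

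Choose, as a function of the data, a unit vector $e\in\bR^{N+1}$ orthogonal to all $b_i$. Then $v_i^TZe=b_i^Te=0$, whence $Ze=\Pi Z\Pi'e$. Consequently, $w=VZe$ has conditional distribution $\cN(0,V\Pi V^T)$. Moreover, $ww^T\preceq\beta J$.

\step3 Fix data for which the conditional probability of success is at least $1/3$. They determine $\Pi$ and the output $R$, and necessarily $R\succeq0$ and $\nu(R)\le\Gamma$. For $\epsilon>0$, put $R_\epsilon=R+\epsilon I$ and $Y=w^TR_\epsilon^{-1}w$. Success implies $ww^T\preceq\beta R_\epsilon$, that is, $Y\le\beta$. Since $Y$ is distributed as $\sum_i\lambda_i\xi_i^2$ with $\lambda_i\ge0$,
\[
\tfrac13\le\Prob\{Y\le\beta\}\le\bE\exp\{1-Y/\beta\}=\exp\{1\}\prod_i(1+2\lambda_i/\beta)^{-1/2}\le\exp\{1\}\,(1+2\bE Y/\beta)^{-1/2}.
\]
Hence $\Tr(\Pi V^TR_\epsilon^{-1}V\Pi)=\bE Y\le34\beta$. By (\ref{trace}) and the Cauchy inequality,
\[
T^2/16\le\Tr(U^TR_\epsilon U)\,\Tr(\Pi V^TR_\epsilon^{-1}V\Pi)\le34\beta\Tr(U^TR_\epsilon U).
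\]
As $\epsilon\to0$, the last trace tends to $\sum_ix_i^TRx_i\le\Gamma$. Thus $\Gamma\ge T^2/(544\beta)$. \qed

\subsection{Proof of Corollary \ref{coropt}}
We may assume that the matrix of the problem is nonzero. Then the procedure almost surely returns $R\succ0$. Write $|x|_R^2=x^TRx$.

\par\smallskip\noindent{\em (i):} Apply the procedure to $J=Q$, and assume that (\ref{goal}) holds with $\Gamma=9\gamma$. In the Euclidean structure $|\cdot|_R$, the gradient of $\frac12x^TQx$ is Lipschitz continuous with constant 1. Start the accelerated proximal gradient method at $x_0\in\cX$, and let $x_*$ be a solution. By \cite[Theorem 10.34]{Beck}, the error after $N$ steps is at most
\[
2|x_0-x_*|_R^2/(N+1)^2\le8\nu(R)/N^2\le72\gamma\,\nu(Q)/N^2.
\]

\par\noindent{\em (ii):} Equip the pairs $[x;y]$ with the norm $(\|x\|^2+[\|y\|']^2)^{1/2}$. It inherits the common regularity parameters, or the common bound on the type 2 constants. Apply the procedure to
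\[
J=\left[\begin{array}{cc}0&A^T\\A&0\end{array}\right],\qquad\hbox{for which }\nu(J)=\|A\|.
\]
Let $R_1,R_2$ be the diagonal blocks of $R$. The relation $-R\preceq J\preceq R$ implies $|z^TJz'|\le|z|_R|z'|_R$, and in particular $|y^TAx|\le|x|_{R_1}|y|_{R_2}$. In these Euclidean structures, the primal-dual method of \cite[Theorem 1]{CP} with unit stepsizes, started at $(x_0,y_0)\in\cX\times\cY$, has ergodic duality gap at most
\[
N^{-1}\max_{x\in\cX,\,y\in\cY}\left\{|x-x_0|_{R_1}^2+|y-y_0|_{R_2}^2\right\}\le8\nu(R)/N\le72\gamma\|A\|/N.
\]
\qed

\subsection{Proof of Theorem \ref{thesep}}
\step1 {\sl The ellitope.} Let $M=N+1$, let $r$ be the smallest positive integer with $2^r\ge64M^4r$, and let $d=Mr$. Choose a prime $q$ with $2^rd\le q\le2^{r+1}d$. Then $r\le O(1)\ln N$ and $2d^2\le q\le N^{O(1)}$.

With a binary word $v=(v_1,\dots,v_t)$ we associate the polynomial $P_v(a)=\sum_{s\le t}v_sa^s$ over the field ${\mathbf F}_q$; for the empty word, $P_\emptyset=0$. The polynomials of two distinct words of the same length $t\le d$ agree at no more than $d$ points. We denote by $\omega|t$ the prefix of length $t$ of a word $\omega$.

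The coordinates of our vectors are indexed by quadruples $(t,a,h,c)$ with $1\le t\le d$, $a,h\in{\mathbf F}_q$ and $c\in\{0,1\}$. For $\omega\in\{0,1\}^d$, let $z_\omega$ be the vector with ones at the $dq$ positions
\[
\big(t,\,a,\,P_{\omega|t-1}(a),\,\omega_t\big),\qquad t\le d,\ a\in{\mathbf F}_q,
\]
and zeros elsewhere. We discard the positions at which all $z_\omega$ vanish, and treat the corresponding coordinates as zeros in the formulas below. There remain $K\le2dq^2\le N^{O(1)}$ positions.

Let $\cT$ consist of the nonnegative vectors dominated by convex combinations of the $z_\omega$. Let $\cL\subset\bR^K$ be the linear span of the $z_\omega$, and put
\[
\cX=\{x\in\cL:\ \exists\tau\in\cT:\ x_k^2\le\tau_k,\ k\le K\}.
\]
Once $\cL$ is identified with $\bR^n$, this is a basic ellitope. It contains all $z_\omega$, and $|x|^2\le dq$ on $\cX$.

\step2 {\sl Linear forms.} For a word $v$ of length $t$, $1\le t\le d$, define the linear form
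\begin{equation}\label{in}
\phi_v(x)=\frac1q\sum_a\sum_cx\big(t,a,P_v(a)-ca^t,c\big).
\end{equation}
Its value at $z_\omega$ is the fraction of points $a$ with $P_{\omega|t}(a)=P_v(a)$. When $t<d$, we also have
\begin{equation}\label{out}
\phi_v(x)=\frac1q\sum_a\sum_cx\big(t+1,a,P_v(a),c\big),\qquad x\in\cL,
\end{equation}
since both sides agree at every $z_\omega$. For the empty word we take (\ref{out}) as the definition. Then $\phi_{\omega|t}(z_\omega)=1$ for $0\le t\le d$, and $\phi_\emptyset^2\le2$ on $\cX$ by the Cauchy inequality. We claim that
\begin{equation}\label{var}
\sum_{t=1}^d\big[\phi_{\omega|t}(x)-\phi_{\omega|t-1}(x)\big]^2\le4\qquad\forall\big(x\in\cX,\ \omega\in\{0,1\}^d\big).
\end{equation}
To see this, express $\phi_{\omega|t}$ by (\ref{in}) and $\phi_{\omega|t-1}$ by (\ref{out}). The terms with $c=\omega_t$ cancel. What remains has coefficients of magnitude at most $1/q$ and is supported on the set $I_t$ of at most $2q$ positions
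\[
\big(t,a,P_{\omega|t-1}(a),\bar c\big),\quad\big(t,a,P_{\omega|t}(a)-\bar ca^t,\bar c\big),\qquad a\in{\mathbf F}_q,\ \bar c=1-\omega_t.
\]
Therefore the sum in (\ref{var}) does not exceed
\[
\frac2q\sum_t\sum_{k\in I_t}x_k^2\le\frac2q\max_{\omega'}\sum_t\sum_{k\in I_t}[z_{\omega'}]_k.
\]
For $\omega'=\omega$ the double sum is zero. Otherwise, let $t_0$ be the first position at which $\omega'$ and $\omega$ differ. The inner sum is zero for $t<t_0$ and is at most $q$ for $t=t_0$. For $t>t_0$, a point $a$ contributes only if $P_{\omega'|t-1}(a)=P_{\omega|t-1}(a)$ or $P_{\omega'|t}(a)=P_{\omega|t}(a)$, so that the inner sum is at most $2d$. The total is at most $q+2d^2\le2q$, and (\ref{var}) follows.

\step3 Identify the form (\ref{in}) with the vector of its coefficients in $\bR^K$. We have $|\phi_v|^2\le2/q$, and $0\le\phi_v^T\phi_{v'}\le2d/q^2$ for distinct words of the same length. Consider the $2^r$ extensions $v$ of a given word by $r$ letters. The Gram matrix of the corresponding vectors $\phi_v$ has spectral norm at most $2/q+2^{r+1}d/q^2\le4/q$.

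Now let $W$ be a subspace of dimension at most $M$. The squared lengths of the orthogonal projections of these vectors onto $W$ sum to at most $4M/q$. Hence, for at least one extension, the projection $e$ satisfies $|e|^2\le4M/(q2^r)$. By the choice of $r$, this implies
\begin{equation}\label{small}
|e^Tx|\le\frac1{4M}\quad\forall x\in\cX.
\end{equation}

\step4 {\sl The resisting oracle.} Fix a unit vector $u_0\in\bR^{2M+1}$, and put
\[
\lambda=(8r+3)^{-1/2},\qquad b=\lambda u_0,\qquad v^0=\emptyset,\qquad\psi_0=\phi_\emptyset.
\]
Let $(x^i,y^i)$, $i\le N$, be the queries of a deterministic method. Let $x^M$ be its output, and set $y^M=0$.

When $(x^i,y^i)$ is announced, apply 3$^o$ to the word $v^{i-1}$ and to the span of $x^1,\dots,x^i$. This gives an extension $v^i$ and a vector $e_i$ satisfying (\ref{small}), such that the form $\psi_i=\phi_{v^i}-e_i$ vanishes at $x^1,\dots,x^i$. Choose also a unit vector $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $y^1,\dots,y^i$. After $M$ such steps we obtain the mapping
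\[
Ax=\lambda\Big(\psi_0(x)u_0+\sum_{j=1}^M[\psi_j(x)-\psi_{j-1}(x)]u_j\Big),\qquad x\in\cL.
\]
The terms with $j>i$ contribute neither to $Ax^i$ nor to $A^Ty^i$. Hence the $i$-th query can be answered right after step $i$, consistently with the final $A$.

\step5 Let $\omega=v^M$. Group the terms of (\ref{var}) into blocks of length $r$ and use (\ref{small}). For $x\in\cX$ we get
\[
\lambda^{-2}|Ax|^2\le2+2\cdot4r+2M\cdot\frac1{4M^2}\le8r+3,
\]
so that $A$ is admissible in (\ref{LS}).

The coordinates of $\lambda^{-1}(Ax-b)$ along $u_0,\dots,u_M$ sum to $\psi_M(x)-1$. At the output $x^M$ this sum is $-1$, whence $|Ax^M-b|^2\ge\lambda^2/(M+1)$. On the other hand, $\psi_0(z_\omega)=1$ and $|\psi_j(z_\omega)-1|\le1/(4M)$ for all $j$, whence $|Az_\omega-b|^2\le\lambda^2/(4M)$. The error of the method is thus at least $\lambda^2/(2M+2)\ge c/(N\ln N)$, which proves (i).

To prove (ii), apply Corollary \ref{coropt}(i) with $Q=2A^TA$, $f(x)=-2b^TAx$ and $\delta=1/N$. One query determines $f$, and two queries give a multiplication by $Q$. By \cite[Theorem 3.1]{JN22} we can take $\gamma\le O(1)\ln N$. The first stage costs $O(1)\ln^3N$ queries, which is less than $N/2$ for large $N$. \qed

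\subsection{Technical lemmas}
The three facts below are standard, and we include their short proofs.
\begin{lemma}\label{mmw}
Let $\alpha=1/6400$ and $M\ge64\alpha^{-1}\ln n$. Let $F_1,\dots,F_M\in\bS^n$ satisfy $\|F_t\|_{2,2}\le10$. Put $S_t=F_1+\dots+F_t$ and $C_t=e^{\alpha S_{t-1}}/\Tr e^{\alpha S_{t-1}}$. Then
\[
\lambda_{\max}(S_M)\le\sum_{t=1}^M\Tr(C_tF_t)+M/32.
\]
\end{lemma}
{\bf Proof.} We have $e^{\alpha F_t}\preceq(1+100\alpha^2)I+\alpha F_t$. By the Golden--Thompson inequality,
\[
\Tr e^{\alpha S_t}\le\Tr\big(e^{\alpha S_{t-1}}e^{\alpha F_t}\big)\le\exp\{\alpha\Tr(C_tF_t)+100\alpha^2\}\Tr e^{\alpha S_{t-1}}.
\]
Hence $\alpha\lambda_{\max}(S_M)\le\ln n+\alpha\sum_t\Tr(C_tF_t)+100\alpha^2M$. \qed

\begin{lemma}\label{heat}
Let $g:\bR^n\to\bR$ have Lipschitz continuous gradient, and let $H=\frac12\nabla^2g$ almost everywhere. For $\Sigma\succ0$ and $\Delta\in\bS^n$,
\[
\frac{d}{du}\Big|_{u=0}\bE g(\xi_{\Sigma+u\Delta})=\bE\Tr\big(H(\xi_\Sigma)\Delta\big).
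\]
\end{lemma}
{\bf Proof.} The density $p_u$ of $\cN(0,\Sigma+u\Delta)$ satisfies $\partial_up_u=\frac12\Tr(\Delta\nabla^2p_u)$, as is seen from its Fourier transform. Since $g$ grows at most quadratically, we may differentiate $\int gp_u$ under the integral sign. It remains to integrate by parts twice, which is legitimate because $\nabla g$ is Lipschitz continuous. \qed

\begin{lemma}\label{dual}
Let $\|\cdot\|$ have type 2 constant $T$. For every $\Sigma\succeq0$,
\[
\bE\|\xi_\Sigma\|^2\le T^2\max\{\Tr(P\Sigma):\ P\succeq0,\ \nu(P)\le1\}.
\]
\end{lemma}
{\bf Proof.} Let $s$ be the maximum on the right. We may assume $\Sigma\ne0$, so that $s>0$. The set
\[
\cK=\mathrm{Conv}\{xx^T:\|x\|\le1\}-\{Y:Y\succeq0\}
\]
is closed and convex. If $\Sigma/s\notin\cK$, then there is $P\ne0$ with $\Tr(P\Sigma)/s>\sup_{Y\in\cK}\Tr(PY)$. The supremum being finite, we have $P\succeq0$, and the supremum equals $\nu(P)$. This contradicts the definition of $s$.

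Thus $\Sigma\preceq\Sigma':=s\sum_i\lambda_ix_ix_i^T$ for some $x_i$ in the unit ball and some $\lambda_i\ge0$ with unit sum. The vector $\xi_{\Sigma'}$ is distributed as the sum of $\xi_\Sigma$ and an independent centered vector. By Jensen's inequality and the definition of $T$, we conclude that $\bE\|\xi_\Sigma\|^2\le\bE\|\xi_{\Sigma'}\|^2\le T^2s$. \qed

\end{document}
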